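# Information Anatomy of Planar Equilibria: A Quarter Law for Bound Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of one measurement of a stationary process splits into ephemeral, bound, and enigmatic parts, $H_0=r+2b+q$. We ask which splittings a particle diffusing on a potential can realize at a finite sampling interval. We allow any smooth potential whose equilibrium has finite variance and finite mean squared force, and measure $H_0$ in the length unit set by the mean curvature. The answer depends on dimension. In the plane, at lags beyond the inverse mean curvature, the mutual information between two measurements is within $O(\log(2+H_0))$ of a positive mixture of decaying exponentials. Up to such errors, $b^2\le rq$, and at most one quarter of $H_0$ is bound. The proof estimates the mutual information by the probability that two independent trajectories intersect, using an entropic form of the crossing lemma. We also determine all limiting mutual information curves as $H_0\to\infty$, on time scales long compared with the inverse mean curvature. Among functions with values in $[0,1]$, they are the constants in one dimension, the completely monotone functions in two, and the convex nonincreasing functions in three or more. The largest bound fractions are asymptotically $0$, $1/4$, and $1/2$.

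## 1. Introduction

Suppose a particle wanders over a rugged landscape and its position is recorded every $\tau$ seconds. The information anatomy of James, Ellison, and Crutchfield [1] asks three questions about each record:

- How much of it is shared with neither the past nor the future? This is the *ephemeral information* $r$.
- How much of it is new and still matters later? This is the *bound information* $b$.
- How much of it is common to past, present, and future? This is the *enigmatic information* $q$.

Marzen and Crutchfield [2] calculated these for $n$-dimensional Langevin equilibria as $\tau\to0$. They found that the bound information per measurement is $n\log\sqrt2$ less a curvature correction, so that flat potentials bind the most. They did not expect their formulae to persist at larger $\tau$, where the particle has time to move between wells.

Here we ask which anatomies are possible when the potential and the sampling interval are both free. Convexity of the mutual information in the lag suggests that up to half of a measurement's entropy could be bound. In three dimensions this is correct. Our main result is that the plane imposes an infinite family of further constraints. To logarithmic accuracy, a planar equilibrium forgets as though each of its bits had an exponentially distributed lifetime. One consequence is that the half becomes a quarter. The estimate is uniform in the number, depth, shape, and arrangement of the wells.

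Several earlier lines of work come close. Abdallah and Plumbley studied the maximization of bound information for Markov chains and for finite collections of variables, without geometric constraints [3,4]. Liang, Mitra, and Wibisono bounded the decay of mutual information in convex potentials [5]. Complete monotonicity was conjectured for a related quantity, the Fisher information along the heat flow [6], and Gu and Sellke recently disproved that conjecture [7]. Closest in spirit are the results showing that planarity forces recurrence and large return probabilities on limits of finite graphs, under assumptions on the degrees [8–10]. We know of no earlier result in which planarity restricts the shape of the mutual information curve.

Section 2 gives background. Section 3 states the results, which Table 1 summarizes. Section 4 constructs landscapes that attain the bounds.

The technical arguments are in the appendices. Appendix A bounds the mutual information at short lags. Appendices B–D prove the planar theorem. Appendix E treats one dimension, and Appendix F converts Markov chains into potentials.

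## 2. Background

Logarithms are natural and $\langle\cdot\rangle$ denotes expectation. Consider the stationary solution of

$$dX_t=-\nabla U(X_t)\,dt+dW_t,\qquad X_t\in\mathbb R^n,$$

with equilibrium density $\rho\propto e^{-2U}$. A linear change of coordinates brings the model of [2], with constant invertible diffusion matrix, to this form. Call $U$ *admissible* if it is smooth, $e^{-2U}$ is integrable, and $\langle|X_0|^2+|\nabla U(X_0)|^2\rangle<\infty$. All potentials below are admissible.

The process is nonexplosive and reversible. Its transition density $p_t(x,y)$ *relative to $\rho$* is smooth, positive, and symmetric [11]. We write $P_t$ for its semigroup.

Differential entropy requires a unit of length, and we take the one supplied by the landscape. Define

$$\kappa=\frac2n\langle|\nabla U|^2\rangle,\qquad H_0=H[X_0]-\frac n2\log\frac{\pi e}{\kappa}.$$

When integration by parts is permitted, $n\kappa=\langle\nabla^2U\rangle$ is the average curvature that appears in [2]. The quantity $H_0$ is invariant under rescaling. It vanishes for one isotropic harmonic well and is close to $\log M$ for $M$ well-separated copies of that well. It is nonnegative by Stam's inequality [12],

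$$J[g]:=\int\frac{|\nabla g|^2}{g}\,dx\ \ge\ 2\pi e\,n\,e^{-2H[g]/n},\tag{1}$$

since $J[\rho]=2n\kappa$.

Let $\mathbf E(t)=I[X_0;X_t]$, the excess entropy of the process sampled at interval $t$. For a Markov process, $\mathbf E$ and $H_0$ determine the anatomy [1,2]:

$$\begin{aligned}
b&=I[X_0;X_\tau|X_{-\tau}]=\mathbf E(\tau)-\mathbf E(2\tau),\\
q&=\mathbf E(2\tau),\\
r&=H_0-2\mathbf E(\tau)+\mathbf E(2\tau).
\end{aligned}\tag{2}$$

These are amounts per measurement. Dividing by $\tau$ gives the rates $b_\mu$, $q_\mu$, and $r_\mu$. Of the three, only $r$ depends on the unit of length.

Appendix A shows that, for all $t,\tau>0$,

$$\mathbf E(t)\le H_0+\frac n2\log\Big(1+\frac1{2\kappa t}\Big),\qquad b(\tau)\le\frac n2\log(2+4\kappa\tau).\tag{3}$$

In fixed dimension, large bound information therefore requires $\kappa\tau\gg1$.

The increment $\mathbf E(t)-\mathbf E(t+s)=I[X_0;X_t|X_{-s}]$ is nonnegative, and it is nonincreasing in $t$ by data processing. So $\mathbf E$ is nonincreasing and convex. Like every nonnegative function with these properties, it satisfies

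$$0\le\mathbf E(t)-\mathbf E(t+s)\le\frac{2s}{t}\,\mathbf E(t/2).\tag{4}$$

## 3. Information Anatomy at Finite Sampling Interval

### 3.1. Langevin Dynamics in the Plane

We use the convention $e^{-\lambda t}=0$ when $\lambda=\infty$ and $t>0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every admissible potential on $\mathbb R^2$, there is a positive measure $\nu$ on $[0,\infty]$, of total mass $H_0$, such that*

$$\Big|\mathbf E(t)-\int e^{-\lambda t}\,\nu(d\lambda)\Big|\le\Delta:=C\log(2+H_0)\qquad\text{for all }t\ge1/\kappa.$$

One may read $\nu$ as assigning a decay rate to each bit. Write $x=e^{-\lambda\tau}$ for the chance that a bit survives one sampling interval. For $\kappa\tau\ge1$, Eqn. (2) gives

$$r\approx\int(1-x)^2\,d\nu,\qquad b\approx\int x(1-x)\,d\nu,\qquad q\approx\int x^2\,d\nu,$$

with errors at most $3\Delta$, $2\Delta$, and $\Delta$. Apply the Cauchy–Schwarz inequality and $x(1-x)\le1/4$. For $\kappa\tau\le1$, Eqn. (3) gives $b\le\log6$. Taking $C\ge2$, we obtain:

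**Corollary 2 (quarter law).** *For every admissible potential on $\mathbb R^2$ and every $\tau>0$,*

$$b\le\tfrac14H_0+2\Delta.$$

*If $\kappa\tau\ge1$, then also $b\le\sqrt{(r+3\Delta)(q+\Delta)}+2\Delta$.*

So, for large $H_0$, a planar equilibrium that binds a fixed fraction of its entropy must also have fixed fractions of ephemeral and of enigmatic information.

The reason for Theorem 1 is geometric. Write $X[0,t]$ for the set of points visited during $[0,t]$. Let $X'$ be an independent stationary copy of $X$. For compact $A$, define

$$c_t(A)=\Pr\big(X'[0,t]\cap A\ne\emptyset\big),\qquad K(t)=\big\langle-\log c_t(X[0,t])\big\rangle.$$

Thus $K(t)$ measures how surprising it is for a second particle to touch the first one's trail. The two particles need not be there at the same time.

**Theorem 3.** *For every admissible potential on $\mathbb R^2$ and all $t,\delta>0$,*

$$\mathbf E(t+2\delta)-\log\Big(1+\frac{2t}\delta\Big)-1\ \le\ K(t)\ \le\ \mathbf E(t)+2\log\big(\mathbf E(t)+2\big)+10.$$

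The upper bound, proved in Appendix B, uses only planarity. If the endpoints of a random curve share little information, then independent copies of the curve must often meet. The lower bound, proved in Appendix C, holds in every dimension. It says that a particle that visits well-traveled places loses track of where it began.

Now cut a trail into pieces. Up to a factor equal to their number, the chance of touching the trail is the chance of touching its most accessible piece. So the particle retains $v$ nats for roughly as long as it avoids pieces that are touched with probability $e^{-v}$ or more. This is a survival problem for a reversible process, and such survival probabilities are mixtures of exponentials. Appendix D makes this argument precise.

### 3.2. Langevin Dynamics in Other Dimensions

Does Theorem 1 capture every planar constraint, and what replaces it in other dimensions? Call $f:(0,\infty)\to[0,1]$ a *forgetting profile* in dimension $n$ if there are admissible potentials $U_k$ on $\mathbb R^n$ and times $T_k$ such that

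$$H_{0,k}\to\infty,\qquad\kappa_kT_k\to\infty,\qquad\frac{\mathbf E_k(tT_k)}{H_{0,k}}\to f(t)\quad\text{for every }t>0.$$

By Eqn. (3), any such limit takes values in $[0,1]$. Also let $\beta_n(h)$ be the supremum of $b(\tau)$ over all $\tau>0$ and all admissible potentials on $\mathbb R^n$ with $H_0\le h$.

**Theorem 4.** *Fix the dimension $n$.*

1. *If $n=1$, the forgetting profiles are exactly the constants in $[0,1]$, and $\beta_1(h)\le5$ for all $h$.*
2. *If $n=2$, they are exactly the functions $\int e^{-\lambda t}\nu(d\lambda)$ with $\nu$ a probability measure on $[0,\infty]$, that is, the completely monotone functions bounded by $1$. Moreover, $\beta_2(h)=h/4+O(\log h)$ as $h\to\infty$.*
3. *If $n\ge3$, they are exactly the convex nonincreasing functions with values in $[0,1]$. Moreover, $\beta_n(h)=h/2+o(h)$ as $h\to\infty$.*

*Proof of the restrictions.* Convexity and monotonicity pass to limits in every dimension.

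For $n=1$, Appendix E shows that $b\le5$. Hence $f(t)=f(2t)$ for all $t$, and the monotone function $f$ is constant.

For $n=2$, use Theorem 1, weak compactness of the probability measures on $[0,\infty]$, and Corollary 2.

For $n\ge3$, suppose $\kappa\tau\ge1$ and put $s=\tau/(2+H_0)$. Convexity and Eqn. (3) give

$$b\le\frac{\tau}{2\tau-s}\,\mathbf E(s)\le\tfrac12H_0+O\big(n\log(2+H_0)\big).$$

If $\kappa\tau\le1$, then $b\le\frac n2\log6$. Section 4 supplies the constructions that complete the proof. ∎

| Dimension | Forgetting profiles | Limits of $(r,b,q)/H_0$ | Largest limit of $b/H_0$ |
|---|---|---|---|
| $1$ | constant | $b=0$ | $0$ |
| $2$ | completely monotone | $b^2\le rq$ | $1/4$ |
| $\ge3$ | convex, nonincreasing | unrestricted | $1/2$ |

**Table 1.** Attainable anatomies as $H_0\to\infty$ and $\kappa\tau\to\infty$. The third column describes subsets of the triangle $r+2b+q=1$, $r,b,q\ge0$. It follows from the second column, since $f(1)=b+q$ and $f(2)=q$.

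## 4. Examples

### 4.1. Wells Joined by Channels

A landscape of deep wells and narrow channels behaves like a Markov chain. Appendix F proves the version of this familiar principle that we need. Call a graph *drawable* in $\mathbb R^n$ if it can be embedded there with straight edges. Every finite planar graph is drawable in $\mathbb R^2$ [13]. Every finite graph is drawable in $\mathbb R^3$, by placing its vertices in general position.

**Lemma 5.** *Let $Y$ be a stationary, reversible, finite-state, continuous-time Markov chain, possibly reducible, whose transition graph is drawable in $\mathbb R^n$. There are admissible potentials $U_k$ and times $T_k$, with $\kappa_kT_k\to\infty$, such that for every $t>0$,*

$$\limsup_k\big|H_{0,k}-H[Y_0]\big|\le C_n,\qquad\limsup_k\big|\mathbf E_k(tT_k)-I[Y_0;Y_t]\big|\le C_n.$$

*The constant $C_n$ depends only on $n$.*

Apply Theorem 1 to these potentials, rescale the decay rates by $T_k$, and take a weak limit of the measures. Adjusting the total mass costs only a constant. This gives a statement with no choice of units.

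**Corollary 6.** *For every stationary reversible continuous-time chain on a finite planar graph, with arbitrary rates, Theorem 1 and Corollary 2 hold for all $t,\tau>0$, with $H_0=H[Y_0]$ and a larger absolute constant.*

By Lemma 5, any pointwise limit of $I[Y_0;Y_t]/H[Y_0]$ along drawable chains with $H[Y_0]\to\infty$ is a forgetting profile. Pointwise limits of profiles are also profiles. In both cases, diagonalize over rational $t$ and use monotonicity and the continuity of the convex limit. It therefore suffices to construct chains for a dense family of profiles.

On the line, take $\lfloor\alpha M\rfloor$ isolated states and join the remaining states in a path, with the uniform law on all $M$ states. If the rates along the path grow fast enough with $M$, then $I[Y_0;Y_t]=\alpha\log M+O(1)$. This realizes the constant profile $\alpha$.

### 4.2. Traps Around a Common Hub

The planar extremizer is a version of Bouchaud's trap model [14]. Fix $\lambda_1,\dots,\lambda_k>0$ and let $f(t)=k^{-1}\sum_ae^{-\lambda_at}$. Take a star with $k$ classes of $M$ leaves each. Jumps between the hub and a leaf of class $a$ occur at rate $\lambda_a$ in each direction, so the stationary law is uniform.

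Let $\xi$ record whether a jump has occurred by time $t$ and which class contains $Y_t$, counting the hub as its own class. Then $H[\xi]\le\log(2k+2)$. If there was no jump, $Y_t=Y_0$. If the walker started at a leaf and jumped, it passed through the hub, and $Y_t$ is uniform within its class. The hub has probability $1/(kM+1)$. Therefore

$$H[Y_t|Y_0]=(1-f(t))\log M+O(1),\qquad I[Y_0;Y_t]=f(t)\log M+O(1).$$

These functions $f$ are dense among the profiles in Theorem 4(2). With $k=1$ and $e^{-\lambda_1\tau}=1/2$, we get $b=\frac14\log M+O(1)$. Hence $\beta_2(h)\ge h/4-O(1)$, which completes the planar case.

### 4.3. Expanding Networks

In three dimensions, channels can pass one another. This lets us use the well-known linear growth of entropy on expanders; see, for example, [15].

For each even $d\ge4$ and all large $M$, there is a $d$-regular graph on $M$ vertices whose random walk has all nontrivial eigenvalues at most $3/\sqrt d$ in modulus [16]. The mutual information $I_N$ across $N$ steps satisfies

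$$(\log M-N\log d)_+\le I_N\le\log\big(1+M(9/d)^N\big).$$

The lower bound counts reachable vertices. The upper bound is $D_{KL}\le\log(1+\chi^2)$.

Let $M\to\infty$, with $d\to\infty$ slowly and $\log d=o(\log M)$. Take steps at rate $\lambda\log M/\log d$. The number of steps by time $t$ is Poisson. It concentrates about its mean, and conditioning on it changes the mutual information by at most its entropy, which is $o(\log M)$. So

$$I[Y_0;Y_t]/\log M\to(1-\lambda t)_+.$$

At $\tau=1/(2\lambda)$ this gives $\beta_n(h)\ge h/2-o(h)$.

Disjoint copies of the graph, run at different rates, realize averages of these profiles. Every convex nonincreasing function with values in $[0,1]$ is a mixture of the functions $(1-\lambda t)_+$, $\lambda\in[0,\infty]$. This completes the proof of Theorem 4.

### 4.4. Driven Loops

Corollary 6 needs detailed balance. Attach $M$ directed cycles to one hub, each with $L$ states of its own, and give every directed edge rate $L$. The graph is planar and the stationary law is uniform.

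The walker remembers its cycle until it reaches the hub. As in Section 4.2, $I[Y_0;Y_t]/\log M$ tends, as $M\to\infty$, to the probability of not having reached the hub by time $t$. As $L\to\infty$, that probability tends to $(1-t)_+$. So a driven planar network can bind nearly half of its entropy.

## 5. Conclusions

At infinitesimal sampling intervals, dimension enters the bound information as a prefactor. At finite intervals, it determines which anatomies exist. A landscape on the line binds a bounded amount. As the entropy grows, a planar landscape binds up to a quarter of it, and a landscape in three or more dimensions binds up to half.

The quantities $r$, $b$, and $q$ are unchanged by time reversal. Even so, Corollary 6 and Section 4.4 show that they can certify broken detailed balance in a Markov chain whose network is known to be planar.

Our constants are large, so the quarter law is informative only at large entropy. We do not know whether its logarithmic error can be replaced by a constant, nor the best constant in one dimension.

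## References

1. James, R.G.; Ellison, C.J.; Crutchfield, J.P. Anatomy of a bit: Information in a time series observation. *Chaos* **2011**, 21, 037109.
2. Marzen, S.; Crutchfield, J.P. Information anatomy of stochastic equilibria. **2014**, arXiv:1403.3864.
3. Abdallah, S.A.; Plumbley, M.D. Information dynamics: Patterns of expectation and surprise in the perception of music. *Connection Science* **2009**, 21, 89.
4. Abdallah, S.A.; Plumbley, M.D. A measure of statistical complexity based on predictive information. **2010**, arXiv:1012.1890.
5. Liang, J.; Mitra, S.; Wibisono, A. On independent samples along the Langevin diffusion and the unadjusted Langevin algorithm. **2024**, arXiv:2402.17067.
6. Cheng, F.; Geng, Y. Higher order derivatives in Costa's entropy power inequality. *IEEE Trans. Inf. Theory* **2015**, 61, 5892.
7. Gu, Y.; Sellke, M. A counterexample to the Gaussian completely monotone conjecture. **2026**, arXiv:2605.11656.
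8. Benjamini, I.; Schramm, O. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* **2001**, 6, no. 23.
9. Gurel-Gurevich, O.; Nachmias, A. Recurrence of planar graph limits. *Ann. of Math.* **2013**, 177, 761.
10. Lee, J.R. Conformal growth rates and spectral geometry on distributional limits of graphs. **2017**, arXiv:1701.01598.
11. Grigor'yan, A. *Heat Kernel and Analysis on Manifolds*; AMS/International Press, 2009.
12. Dembo, A.; Cover, T.M.; Thomas, J.A. Information theoretic inequalities. *IEEE Trans. Inf. Theory* **1991**, 37, 1501.
13. Fáry, I. On straight line representation of planar graphs. *Acta Sci. Math. (Szeged)* **1948**, 11, 229.
14. Bouchaud, J.-P. Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* **1992**, 2, 1705.
15. Ozawa, N. An entropic proof of cutoff on Ramanujan graphs. **2020**, arXiv:2009.00837.
16. Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **2008**, 195, no. 910.
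17. Ajtai, M.; Chvátal, V.; Newborn, M.; Szemerédi, E. Crossing-free subgraphs. *Ann. Discrete Math.* **1982**, 12, 9.
18. Leighton, F.T. *Complexity Issues in VLSI*; MIT Press, 1983.
19. Pach, J.; Tóth, G. Which crossing number is it anyway? *J. Combin. Theory Ser. B* **2000**, 80, 225.
20. Tutte, W.T. Toward a theory of crossing numbers. *J. Combin. Theory* **1970**, 8, 45.
21. Buscemi, F.; Das, S.; Wilde, M.M. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. *Phys. Rev. A* **2016**, 93, 062314.
22. Shtarkov, Y.M. Universal sequential coding of single messages. *Probl. Inf. Transm.* **1987**, 23, 175.
23. Landim, C.; Marcondes, D.; Seo, I. A resolvent approach to metastability. **2021**, arXiv:2102.00998.

## Appendix A. Mutual Information at Short Lags

We use two standard facts. The first is de Bruijn's identity. For a probability density $f\in L^2(\rho)$ and $f_t=P_tf$,

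$$-\frac d{dt}\int f_t\log f_t\,d\rho=\frac12\int\frac{|\nabla f_t|^2}{f_t}\,d\rho,\tag{5}$$

understood in integrated form. The second follows from the spectral theorem and truncation. For $\phi\in H^1_{\rm loc}$,

$$\big\langle(\phi(X_t)-\phi(X_0))^2\big\rangle\le t\int|\nabla\phi|^2\,d\rho.\tag{6}$$

Let $Z$ label the cell containing $X_0$ in a finite partition $\{A_z\}$ with weights $w_z=\rho(A_z)>0$. Put $f_z=P_t1_{A_z}/w_z$. Since $\sum_zw_zf_z=1$, the cross terms cancel pointwise in

$$\sum_zw_zJ[f_z\rho]=\sum_zw_z\int\frac{|\nabla f_z|^2}{f_z}\,d\rho+2n\kappa.$$

Let $N(t)=e^{2H[X_t|Z]/n}/(2\pi e)$. By Eqn. (1) and Jensen's inequality, the left side above is at least $n/N$. Eqn. (5) then gives $N'\ge1-2\kappa N$ almost everywhere. Since $N\ge0$,

$$N(t)\ge\frac{1-e^{-2\kappa t}}{2\kappa}\ge\frac t{1+2\kappa t}.$$

The supremum of $I[Z;X_t]$ over partitions is $\mathbf E(t)$. Hence

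$$H[X_t|X_0]\ge\frac n2\log\frac{2\pi et}{1+2\kappa t},$$

which is the first bound in Eqn. (3).

Applying Eqn. (6) to the coordinates and using the maximum entropy property of Gaussians gives $H[X_{2\tau}|X_0]\le\frac n2\log(4\pi e\tau)$. The second bound follows from $b=H[X_{2\tau}|X_0]-H[X_\tau|X_0]$.

## Appendix B. An Entropic Crossing Lemma

The upper bound in Theorem 3 is a special case of the following.

**Lemma 7.** *Let $\gamma:[0,1]\to\mathbb R^2$ be a random continuous curve with $I=I[\gamma(0);\gamma(1)]<\infty$. Let $c(\gamma)$ be the probability, given $\gamma$, that an independent copy $\gamma'$ intersects it. Then*

$$\langle-\log c(\gamma)\rangle\le I+2\log(I+2)+10.$$

The first step adapts the sampling proof, due to Chazelle, Sharir, and Welzl, of the crossing lemma [17,18]. Pach and Tóth [19] combined that argument with the Hanani–Tutte theorem [20]. The theorem states that a graph is planar if it has a drawing in which every two vertex-disjoint edges cross an even number of times.

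*Proof.* Let $\mu_0,\mu_1$ be the laws of the endpoints, and $p$ their joint density relative to $\mu_0\otimes\mu_1$.

**One level.** Let $B$ be a measurable set of curves, of probability $m>0$, on which $p(\gamma(0),\gamma(1))\le\Lambda$. We claim that

$$\chi:=\Pr(\gamma,\gamma'\in B,\ \gamma\cap\gamma'\ne\emptyset)\ge\frac{m^3}{54\Lambda}.\tag{7}$$

Take independent Poisson point processes with intensities $N\mu_0$ and $N\mu_1$ as the two sides of a bipartite graph. For each pair $(x,y)$, independently draw a curve from the conditional law given these endpoints. Keep it as an edge with probability $1_B(\gamma)\,p(x,y)/\Lambda$. On average there are:

- $2N$ vertices;
- $N^2m/\Lambda$ edges;
- $N^4\chi/(2\Lambda^2)$ unordered pairs of vertex-disjoint edges whose curves meet.

Delete one edge from each such pair. The remaining vertex-disjoint edges are disjoint compact sets. They stay disjoint when the drawing is approximated by a polygonal one in general position and its loops are erased. By the Hanani–Tutte theorem the remaining graph is planar. It is simple and bipartite, so it has at most twice as many edges as vertices. Taking expectations,

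$$\frac{N^2m}\Lambda-\frac{N^4\chi}{2\Lambda^2}\le4N.$$

The choice $N=6\Lambda/m$ proves Eqn. (7).

**All levels.** Let $L=\max\{1,\lceil\log p(\gamma(0),\gamma(1))\rceil\}$ and $w_k=\Pr(L=k)$. Define

$$\Theta=\frac{\sqrt{54\,e^Lc(\gamma)}}{w_L}.$$

For $u>0$, apply Eqn. (7) to $B=\{L=k,\ \Theta\le u\}$ with $\Lambda=e^k$. On this set $c(\gamma)\le u^2w_k^2/(54e^k)$, so $\chi\le m\,u^2w_k^2/(54e^k)$. It follows that $m\le uw_k$.

Summing over $k$ gives $\Pr(\Theta\le u)\le u$, and so $\langle\log_+(1/\Theta)\rangle\le1$. By the definition of $\Theta$,

$$\langle-\log c(\gamma)\rangle\le\log54+\langle L\rangle+2H[L]+2.$$

The negative part of $\log p$ has mean at most $1/e$, so $\langle L\rangle\le I+2$. Comparison with a geometric law gives $H[L]\le1+\log\langle L\rangle$. Since $\log54<4$, the lemma follows. ∎

## Appendix C. Memory Requires an Inaccessible Trail

We prove the lower bound in Theorem 3. Put $v=t+2\delta$. Let $T$ be uniform on $[t+\delta,v]$ and independent of $X$, and let $Y=X_T$. Given the path up to time $s\le t$, the density of $Y$ relative to $\rho$ is $g_s(X_s,\cdot)$, where

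$$g_s(x,y)=\frac1\delta\int_{t+\delta}^{v}p_{u-s}(x,y)\,du.$$

This function is positive and jointly continuous.

**The random lag retains information.** For $u\le v$, let $w=(u+v)/2$. Symmetry and the semigroup property give

$$p_v(X_0,X_u)=\big\langle p_w(X_0,X_w)\,\big|\,X_0,X_u\big\rangle.$$

By Jensen's inequality, $\langle\log p_v(X_0,X_u)\rangle\ge\mathbf E(w)\ge\mathbf E(v)$. This is a classical case of the entropy gain inequality in [21]. Average over $u=T$ and use nonnegativity of relative entropy to get

$$\langle\log g_0(X_0,Y)\rangle\ge\langle\log p_v(X_0,Y)\rangle\ge\mathbf E(v).\tag{8}$$

**The likelihood stays high along the path.** Consider the filtration generated by $Y$ and the path up to time $s$. In it, $g_s(X_s,Y)$ is the density of the true law relative to the law in which $Y\sim\rho$ is independent of the path. Since this density is positive,

$$\mathcal M_s=\frac{g_0(X_0,Y)}{g_s(X_s,Y)},\qquad0\le s\le t,$$

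is a continuous martingale under the true law, with $\mathcal M_0=1$. Its maximum $\mathcal M^*$ satisfies $\Pr(\mathcal M^*\ge a)\le1/a$ by Doob's inequality. Hence

$$\langle\log\mathcal M^*\rangle\le1.\tag{9}$$

**Sets of high likelihood are rarely hit.** Put $G(x,y)=\int_\delta^vp_u(x,y)\,du$. Then $G\ge\delta g_s$ for all $s\le t$.

Let $A$ be compact and $B$ Borel. A stationary path spends mean time $(2t+\delta)\rho(B)$ in $B$ during $[\delta,t+v]$. By the strong Markov property at the first visit to $A$, this mean time is at least $c_t(A)\int_B\min_{x\in A}G(x,y)\,\rho(dy)$. Since $B$ is arbitrary and the minimum is continuous in $y$,

$$c_t(A)\min_{x\in A}G(x,y)\le2t+\delta\qquad\text{for every compact }A\text{ and every }y.$$

Take $A=X[0,t]$ and $y=Y$. This gives

$$c_t(X[0,t])\,\frac{g_0(X_0,Y)}{\mathcal M^*}\le1+\frac{2t}\delta.$$

Taking logarithms and using Eqns. (8) and (9) yields $K(t)\ge\mathbf E(v)-1-\log(1+2t/\delta)$. ∎

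## Appendix D. Constructing the Mixture of Exponentials

We prove Theorem 1. Rescale space and time so that $\kappa=1$, which leaves $H_0$ unchanged. Set

$$R=4H_0+128,\qquad\eta=8\log R+21\le R/2.$$

By Eqn. (3),

$$\mathbf E(t)\le H_0+\log(1+4R)\le R/2\qquad\text{for }t\ge1/(8R).\tag{10}$$

**An exact mixture.** Fix $\delta>0$ and let $a_j=-\log c_\delta\big(X[(j-1)\delta,j\delta]\big)\ge0$. These variables have finite mean by Theorem 3. Cutting both trajectories into $m$ pieces and using stationarity gives

$$\max_{j\le m}e^{-a_j}\le c_{m\delta}(X[0,m\delta])\le m^2\max_{j\le m}e^{-a_j}.\tag{11}$$

For $v\ge0$, define a contraction on $L^2(\rho)$ by

$$Q_vf(x)=\big\langle f(X_\delta)\,1\{a_1>v\}\,\big|\,X_0=x\big\rangle.$$

It is self-adjoint, because the process is reversible and $a_1$ depends only on the set of points visited. By the Markov property and the spectral theorem, for $k\ge1$,

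$$\Big\langle\min_{j\le2k}a_j\Big\rangle=\int_0^\infty(1,Q_v^{2k}1)_\rho\,dv=\int_0^\infty\!\!\int_{(0,1]}x^k\,\mu_v(dx)\,dv.$$

Here $\mu_v$ is the spectral measure of $Q_v^2$ at the function $1$. Its moments are monotone in $v$, so it depends measurably on $v$.

Substitute $x=e^{-2\lambda\delta}$. The right side becomes $\Phi(2k\delta)$, where $\Phi$ is the Laplace transform of a positive measure on $[0,\infty)$ and is finite on $[2\delta,\infty)$. By Eqn. (11),

$$K(t)\le\Phi(t)\le K(t)+2\log(t/\delta)\qquad\text{for }t=2\delta,4\delta,\dots\tag{12}$$

**One window of lags.** Given $s\ge1/R$, take $\delta=s/R$. At a grid point $t\in[s/4,3R^2s]$, Eqns. (4) and (10) give $\mathbf E(t)-\mathbf E(t+2\delta)\le8$. Theorem 3 and Eqn. (12) then give

$$-9-\log(1+6R^3)\le\Phi(t)-\mathbf E(t)\le2\log R+10+2\log(3R^3).$$

Both functions are monotone, so passing between grid points costs at most another $8$. Therefore

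$$|\Phi-\mathbf E|\le\eta\quad\text{on }[s/2,\,2R^2s],\qquad\text{and}\qquad\Phi(s/2)\le R.\tag{13}$$

**Joining the windows.** Let $s_j=R^{j-1}$ for $j\ge0$, and let $\Phi_j$ be the function just constructed for $s=s_j$. For $t\ge0$, define

$$D_j(t)=\mathbf E(t+s_j)-\mathbf E(t+s_{j+1}),\qquad\Psi_j(t)=\Phi_j(t+s_j)-\Phi_j(t+s_{j+1}).$$

Then $\mathbf E(t+s_0)=\mathbf E(\infty)+\sum_jD_j(t)$. Each $\Psi_j$ is the Laplace transform of a finite positive measure, since $e^{-\lambda s_j}\ge e^{-\lambda s_{j+1}}$. By Eqn. (13), $|\Psi_j-D_j|\le2\eta$ on $[0,s_{j+2}]$.

Eqn. (4) applies to $\Phi_j$ as well as to $\mathbf E$. So both $F=D_j$ and $F=\Psi_j$ satisfy

$$0\le F(0)-F(t)\le\frac{2Rt}{s_j},\qquad0\le F(t)\le\frac{2Rs_{j+1}}t.\tag{14}$$

Now adjust $\Psi_j$ to agree with $D_j$ at $t=0$. If it is too large, multiply it by a constant less than one. If it is too small, add $(D_j(0)-\Psi_j(0))e^{-t/s_j}$, whose coefficient is at most $R$. The result is still the Laplace transform of a positive measure. It has changed by at most $2\eta$, and it satisfies Eqn. (14) with $3R$ in place of $2R$.

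Fix $t>0$ and bound $|\Psi_j(t)-D_j(t)|$ in three ranges.

- If $s_j\ge Rt$, it is at most $3Rt/s_j$. These terms sum to at most $4$.
- If $s_{j+2}\le t$, it is at most $3s_{j+2}/t$. These terms also sum to at most $4$.
- At most three indices remain, and each contributes at most $4\eta$.

So $\Psi=\mathbf E(\infty)+\sum_j\Psi_j$ satisfies $|\Psi(t)-\mathbf E(t+s_0)|\le12\eta+8$. For $t\ge1$, Eqns. (4) and (10) give $\mathbf E(t)-\mathbf E(t+s_0)\le1$.

By Eqn. (3), the measure representing $\Psi$ has mass $\mathbf E(s_0)\le H_0+\log R$. If its mass exceeds $H_0$, scale it down, at a cost of at most $\log R$. Otherwise put the missing mass at $\lambda=\infty$. The resulting measure $\nu$ has mass $H_0$, and its error for $t\ge1$ is at most

$$12\eta+9+\log R=97\log(4H_0+128)+261.\qquad∎$$

## Appendix E. Bound Information on the Line

Let $n=1$ and $B=\sup_\tau b(\tau)$. This is finite by Eqn. (3) and $b(\tau)\le\mathbf E(\tau)$. Define

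$$j_s(x)=\int\frac{(\partial_xp_s(x,y))^2}{p_s(x,y)}\,\rho(dy).$$

Fix $\tau$. By Eqn. (5) and symmetry, $b(\tau/2)=\frac12\int_{\tau/2}^\tau\langle j_s(X_0)\rangle\,ds$. So some $s\in[\tau/2,\tau]$ has $\langle j_s(X_0)\rangle\le4B/\tau$.

Let $\phi'=\sqrt{j_s}$, and let $Z$ be the integer nearest to $\phi(X_0)-\phi(X_{-\tau})$. Rounding at most doubles the absolute value, so Eqn. (6) gives $\langle Z^2\rangle\le16B$. Adding an independent uniform variable and comparing with a Gaussian gives $H[Z]\le\frac12\log\big(2\pi e(16B+\frac1{12})\big)$.

Given $X_{-\tau}$ and $Z$, the point $X_0$ lies in an interval $A$ with $\int_A\sqrt{j_s}\,dx\le1$. By Cauchy–Schwarz,

$$\int\sup_{x\in A}p_s(x,y)\,\rho(dy)\le1+\int_A\int|\partial_xp_s(x,y)|\,\rho(dy)\,dx\le2.$$

Using the normalized supremum as a reference density, as in [22], gives $I[X_0;X_s|X_{-\tau},Z]\le\log2$. By data processing, $b(\tau)\le I[X_0;X_s|X_{-\tau}]\le H[Z]+\log2$. Taking the supremum over $\tau$,

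$$B\le\tfrac12\log\big(2\pi e(16B+\tfrac1{12})\big)+\log2.$$

This forces $B<5$. ∎

## Appendix F. From Markov Chains to Potentials

We prove Lemma 5. The method is convergence of resolvents, a standard route to metastable limits; compare [23].

Discard states of zero weight. Let $m_i$ be the stationary weights and $w_{ij}$ the stationary flux from $i$ to $j$. The chain's Dirichlet form is $\mathcal D(u)=\sum_{\{i,j\}}w_{ij}(u_i-u_j)^2$. Dilate the drawing until the closed unit balls $B_i$ about the vertices $v_i$ are disjoint and meet only their own edges. Let $\ell(x)$ be the index of a vertex nearest to $x$.

**The wells.** Fix a probability density $\varphi$ that is the square of a smooth function and is positive exactly on the open unit ball. Let $\sigma$ be smooth and positive, with finite mass $a$, second moment, and Fisher information. For small $\epsilon>0$, the density

$$\rho_\epsilon(x)=(1-a\epsilon)\sum_im_i\varphi(x-v_i)+\epsilon\sigma(x)$$

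defines an admissible potential $U=-\frac12\log\rho_\epsilon$.

Fisher information is convex, so $2n\kappa\le J[\varphi]+o(1)$ as $\epsilon\to0$. The entropy bound for mixtures gives $H[X_0]\le H[Y_0]+H[\varphi]+o(1)$. Therefore

$$\limsup_{\epsilon\to0}H_0\le H[Y_0]+C_n',\tag{15}$$

where $C_n'$ depends only on $\varphi$. Since $H_0\ge0$ and $H[X_0]$ is bounded above, $\kappa$ is bounded below. Thus $\kappa/\epsilon\to\infty$.

**The slow dynamics.** Define a quadratic form on vectors $u$ by

$$\mathcal D_\sigma(u)=\inf\Big\{\tfrac12\int|\nabla f|^2\sigma\,dx:\ f\in H^1_{\rm loc}\text{ bounded},\ f=u_i\text{ on }B_i\Big\},$$

and let $A_\sigma$ be its operator on $\ell^2(m)$. We claim that, for $t>0$,

$$\big\langle u_{\ell(X_0)}u_{\ell(X_{t/\epsilon})}\big\rangle\to(u,e^{-tA_\sigma}u)_m\qquad\text{as }\epsilon\to0.\tag{16}$$

The Laplace transform of the left side at $\alpha>0$ is

$$\max_f\Big\{\int(2fu_\ell-\alpha f^2)\rho_\epsilon\,dx-\frac1{2\epsilon}\int|\nabla f|^2\rho_\epsilon\,dx\Big\}.$$

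Testing with functions constant on each ball shows that its lower limit is at least

$$\max_z\big\{2(z,u)_m-\alpha(z,z)_m-\mathcal D_\sigma(z)\big\}=(u,(\alpha+A_\sigma)^{-1}u)_m.$$

Conversely, the maximizers $f_\epsilon$ are resolvents of $u_\ell$, so $|f_\epsilon|\le\|u\|_\infty/\alpha$. The maximum is nonnegative, so the energy terms are bounded. Hence $\int|\nabla f_\epsilon|^2\sigma\,dx=O(1)$ and $\int|\nabla f_\epsilon|^2\varphi(x-v_i)\,dx=O(\epsilon)$.

Every sequence $\epsilon\to0$ therefore has a subsequence along which $f_\epsilon$ converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The limit is bounded and constant on each ball. Lower semicontinuity of the energy gives the matching upper limit. The Laplace transforms converge and the functions in Eqn. (16) are monotone in $t$, so Eqn. (16) follows.

**The channels.** Let $l_{ij}=|v_i-v_j|-2$. Let $\omega$ be the measure with linear density $2w_{ij}l_{ij}$ along each edge. Put

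$$\sigma_\theta=\varphi_\theta*\omega+\theta e^{-|x|^2},\qquad\varphi_\theta(x)=\theta^{-n}\varphi(x/\theta).$$

We show that $\mathcal D_{\sigma_\theta}\to\mathcal D$ as $\theta\to0$.

For the lower bound, consider the segments from $B_i$ to $B_j$ that are parallel to the edge and within $\theta$ of it. They have length $l_{ij}+o(1)$. The edge's contribution to $\sigma_\theta$ is constant along each of them and has cross-sectional integral $2w_{ij}l_{ij}$. For small $\theta$, the tubes of different edges are disjoint. Cauchy–Schwarz along the segments gives $\liminf\mathcal D_{\sigma_\theta}(u)\ge\mathcal D(u)$.

For the upper bound, fix $\zeta>0$. Choose a smooth, compactly supported $f$ that equals $u_i$ near $B_i$. Near each edge, let it depend only on the coordinate along that edge, with slope at most $(1+\zeta)|u_i-u_j|/l_{ij}$. Its energy tends to $\frac12\int|\nabla f|^2d\omega\le(1+\zeta)^2\mathcal D(u)$.

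**The information.** Choose $\theta_k\to0$ and then $\epsilon_k\to0$ sufficiently fast. Put $T_k=1/\epsilon_k$ and $\ell_t=\ell(X_{tT_k})$. Then $\kappa_kT_k\to\infty$ and Eqn. (15) holds along the sequence. By Eqn. (16) and polarization, the symmetric law of $(\ell_0,\ell_t)$ converges to that of $(Y_0,Y_t)$. We arrange this first for rational $t$, and monotonicity extends it to all $t>0$.

Data processing and Eqn. (3) give $I[\ell_0;\ell_t]\le\mathbf E_k(tT_k)\le H_{0,k}+o(1)$. This proves the required lower bound on $\mathbf E_k(tT_k)$. Letting $t\to0$ also gives $\liminf H_{0,k}\ge H[Y_0]$.

Finally, for $0<s<t$, the chain rule, reversibility, and data processing give

$$\begin{aligned}
\mathbf E_k(tT_k)-I[\ell_0;\ell_t]&\le2I[X_0;X_{tT_k}|\ell_0]\\
&\le2I[X_0;X_{sT_k}|\ell_0]\\
&\le2\big(\mathbf E_k(sT_k)-I[\ell_0;\ell_s]\big).
\end{aligned}$$

By Eqns. (3) and (15), the upper limit of the last expression is at most $2(H[Y_0]+C_n'-I[Y_0;Y_s])$. Letting $s\to0$ proves the lemma with $C_n=2C_n'$. ∎
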